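# A short proof of generic consistency for approximate stochastic programs, with a corrected hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Hess and Seri deduces the almost-sure epi-convergence of approximate expectation functions, for a nonnegative normal integrand on a separable metric space, from two families of scalar inequalities. One bounds integrals of the integrand from above, and the other bounds integrals of its Lipschitz approximations from below. We give a proof that consists of one choice of a countable set, one chain of inequalities on a ball of radius $k^{-2}$, and Fatou's lemma. The printed statement needs a correction: it assumes the upper bounds only on a dense countable set, and we show by an example that this is not enough. We prove the theorem when they hold almost surely at each point, which is the form in which the original proof uses them. The same argument allows an arbitrary set of test points. It yields epi-convergence at exactly those points where the test set and the true objective function can guarantee it.

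**Key words.** stochastic programming, epigraphical convergence, transition probabilities, Lipschitz approximation, Fatou's lemma

**AMS subject classifications.** 90C15, 49J45, 60F15

## 1. Introduction.

Many problems of stochastic programming and statistical estimation ask for the minimum, over a metric space $(\Theta,d)$, of a function of the form

$$\varphi(\theta)=\int_{\mathbf Y} g(y,\theta)\,\mathbb P(dy). \tag{1.1}$$

In computations, $\mathbb P$ gives way to simpler probabilities $\mathbb P_n(\xi,\cdot)$, which may depend on the outcome $\xi$ of a random experiment. One then minimizes

$$\varphi_n(\xi,\theta)=\int_{\mathbf Y} g(y,\theta)\,\mathbb P_n(\xi,dy). \tag{1.2}$$

The usual justification of this replacement is that $\varphi_n(\xi,\cdot)$ epi-converges to $\varphi$ for almost every $\xi$.

For empirical measures, such results were obtained by Artstein and Wets [1] and Hess [5] under independence, and by Korf and Wets [7] and Choirat, Hess, and Seri [2] under ergodicity. The main theorem of Hess and Seri [6, Theorem 3.1] does not depend on any sampling scheme. Its only convergence assumptions are one-sided inequalities for the integrals of $g$ and of the Lipschitz approximations

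$$g^k(y,\theta)=\inf_{x\in\Theta}\{g(y,x)+k\,d(\theta,x)\},\qquad k=1,2,\dots. \tag{1.3}$$

The purpose of this paper is to give a simpler proof of that theorem.

A word on its statement is needed first, because **the theorem is false as printed**. The upper inequality, assumption (A3) of [6], is imposed only on a dense countable set $\Theta_0$. In formula (5.6) of [6], however, it is applied at points of $\Theta$ that need not belong to $\Theta_0$. Example 2.2 shows that no proof can bridge this gap. We therefore impose the upper inequality on an arbitrary set $S\subseteq\Theta$, with an exceptional set that may depend on the point. The case $S=\Theta$ is the theorem in the form proved in [6]. The case $S=\Theta_0$ gives the sharp conclusion under the printed hypotheses.

The proof in [6] forms the Lipschitz approximations of $\varphi_n$ and $\varphi$, in addition to those of $g$. It selects a triply indexed family of near-minimizers, and it twice extends an inequality from $\Theta_0$ to $\Theta$. It also rests on three results from [5]: the monotone convergence of Lipschitz approximations, the representation of both epi-limits through them, and a measurability theorem (Propositions 3.3, 3.4, and 4.4 there). The closest later work that we know is that of Feinberg, Kasyanov, and Royset [4], who allow varying integrands on a Suslin space. Starting from the same tools, they rework the lower half of the proof, and they refer to [6] for the upper half.

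The proof given here needs none of these three results and no Lipschitz approximation of $\varphi_n$ or $\varphi$. Its idea is to tie the radius in the definition of epi-limits to the order $k$ in (1.3). If $x$ and $z$ lie in a ball of radius $k^{-2}$, then

$$g^k(y,z)-\frac2k\le g(y,x).$$

After integration, this places the infimum of $\varphi_n$ over the ball between two integrals that the hypotheses control. Both halves of epi-convergence come from this one chain of inequalities, at an arbitrary point of $\Theta$, so there is no extension step.

The other ingredients are classical. Passing to the limit under the integral along shrinking neighborhoods goes back to Wald [8]. Choosing the test points from a countable dense part of the graph or epigraph of the limit is a known device in epigraphical laws of large numbers (see [1, 7]). Estimate (5.4) below is the usual argument for the convergence of Lipschitz approximations, applied at a moving point. The proofs in [1, 7] do not directly cover the present setting, since they apply a strong law to auxiliary functions such as local minorants of $g$. Here only the integrals named in the hypotheses are available.

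Section 2 fixes the framework and contains the counterexample. Section 3 states the theorem and its sharpness, and section 4 gives two applications. Section 5 contains the proofs, and Appendix A recalls the definition of epi-convergence.

## 2. Approximation by transition probabilities: Framework and examples.

Throughout, $(\Theta,d)$ is a separable metric space, $\Theta_0$ is a dense countable subset of it, and $\mathsf B(\theta,r)$ is the open ball with center $\theta$ and radius $r$. The measure $\mathbb P$ is a Borel probability on a metric space $\mathbf Y$. Given a probability space $(\Xi,\mathcal X,\mu)$, a *transition probability* is a map $\mathbb P_n:\Xi\times\mathcal B(\mathbf Y)\to[0,1]$ that is measurable in the first argument and is a probability in the second. We write

$$\mathbb E f=\int_{\mathbf Y}f(y)\,\mathbb P(dy),\qquad [\mathbb E_nf](\xi)=\int_{\mathbf Y}f(y)\,\mathbb P_n(\xi,dy).$$

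A *nonnegative normal integrand* is a $\mathcal B(\mathbf Y)\otimes\mathcal B(\Theta)$-measurable function $g:\mathbf Y\times\Theta\to\overline{\mathbb R}$ such that $g(y,\cdot)$ is nonnegative and lower semicontinuous (l.s.c.) for $\mathbb P$-almost every $y$. The functions $\varphi$, $\varphi_n$, and $g^k$ are those of (1.1)–(1.3). As in [6], the integrals occurring in the statements are understood to exist in $\overline{\mathbb R}$, after completing the measures if necessary. Remark 5.1 shows how to do without this convention.

*Example 2.1.* Let $(Y_i)$ be independent random variables on $\Xi$ with law $\mathbb P$, and let

$$\mathbb P_n(\xi,\cdot)=\frac1n\sum_{i=1}^n\delta_{Y_i(\xi)}. \tag{2.1}$$

For a nonnegative normal integrand and each $\theta\in\Theta$, the strong law of large numbers gives $\varphi_n(\xi,\theta)\to\varphi(\theta)$ outside a negligible set. This set depends on $\theta$, whereas almost-sure epi-convergence requires a single negligible set for all of $\Theta$.

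*Example 2.2 (a dense set of test points is not enough).* Take $\mathbf Y=\Theta=\mathbb R$, let $\Theta_0$ be the set of rationals, and put $\alpha=\sqrt2$. Let $\mathbb P=\delta_\alpha$, and let $\mathbb P_n$ be uniform on $[\alpha,\alpha+1/n]$, with no dependence on $\xi$. Define

$$g(y,\theta)=\begin{cases}0,& y=\theta,\\ 1,& y\ne\theta.\end{cases}$$

This function is bounded, nonnegative, and jointly l.s.c. Since $\mathbb P_n$ has no atoms, $\varphi_n\equiv1$. On the other hand, $\varphi(\alpha)=0$ and $\varphi=1$ elsewhere. Hence $\varphi_n=\varphi$ on $\Theta_0$. Moreover, $g^k(y,\theta)=\min\{1,k|y-\theta|\}$ is continuous in $y$, so $\mathbb E_ng^k(\cdot,\theta)\to\mathbb Eg^k(\cdot,\theta)$ for all $k$ and $\theta$.

All the printed hypotheses of [6, Theorem 3.1] are therefore satisfied. Yet the epi-limit of $(\varphi_n)$ is the constant $1$, which differs from $\varphi$ at $\alpha$. The example also applies to Theorem 3.2 in the arXiv version of [4], where the upper inequality is likewise assumed only on a dense countable set.

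## 3. Main results.

Fix any set $S\subseteq\Theta$. The following assumptions are those of [6], except that $S$ replaces $\Theta_0$ in the third.

**(A1)** The function $g$ is a nonnegative normal integrand, and $\varphi\not\equiv+\infty$.

**(A2)** Each $\mathbb P_n$ is a transition probability from the probability space $(\Xi,\mathcal X,\mu)$ to $\mathbf Y$.

**(A3$_S$)** For every $u\in S$, outside a $\mu$-negligible set $N_1(u)$,

$$\limsup_{n}\varphi_n(\xi,u)\le\varphi(u).$$

**(A4)** For every $z\in\Theta_0$ and $k\ge1$, outside a $\mu$-negligible set $N_2(z,k)$,

$$\liminf_{n}\,[\mathbb E_ng^k(\cdot,z)](\xi)\ge\mathbb Eg^k(\cdot,z).$$

With the convention $\inf\emptyset=+\infty$, define the lower limit of $\varphi$ along $S$ by

$$\varphi_S(\theta)=\sup_{r>0}\ \inf_{S\cap\mathsf B(\theta,r)}\varphi. \tag{3.1}$$

**THEOREM 3.1.** *Let $\Theta$ be a separable metric space, and assume* (A1), (A2), (A3$_S$), *and* (A4). *There is a $\mu$-negligible set $N$ such that the following statements hold for every $\xi\in\Xi\setminus N$.*

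(a) *For all $\theta\in\Theta$,*

$$\varphi(\theta)\le\text{epi-}\liminf_n\varphi_n(\xi,\theta)\le\text{epi-}\limsup_n\varphi_n(\xi,\theta)\le\varphi_S(\theta). \tag{3.2}$$

(b) *If $S=\Theta$, or more generally if $\varphi_S\le\varphi$, then $\varphi_n(\xi,\cdot)$ epi-converges to $\varphi$ on $\Theta$.*

*Remark 3.1.* The printed hypotheses of [6] are the case $S=\Theta_0$. By (3.2), they give the lower half of epi-convergence everywhere. They give epi-convergence to $\varphi$ wherever $\varphi_{\Theta_0}=\varphi$, and in particular at every continuity point of $\varphi$.

*Remark 3.2.* Statement (b) asks no more than the original proof uses. That proof applies the upper inequality at points $\theta'(z,p,k)$, indexed by $z\in\Theta_0$ and $p,k\ge1$, which minimize $\varphi+k\,d(z,\cdot)$ to within $1/p$. Let $S$ be the set of these points, and suppose that $\varphi(\theta)<+\infty$. Take $z_k\in\Theta_0\cap\mathsf B(\theta,k^{-2})$ and $u_k=\theta'(z_k,k,k)$. Then

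$$\varphi(u_k)+k\,d(z_k,u_k)\le\varphi(\theta)+2/k.$$

Since $\varphi\ge0$, it follows that $u_k\to\theta$ and $\varphi_S(\theta)\le\varphi(\theta)$. Thus (b) applies to this $S$.

Under (A1), the function $\varphi$ is nonnegative, not identically $+\infty$, and l.s.c. by Fatou's lemma. The next result shows that the upper bound in (3.2) is attained for every such function and every $S$.

**THEOREM 3.2.** *Let $f:\Theta\to[0,+\infty]$ be l.s.c. and not identically $+\infty$, and let $S\subseteq\Theta$. There exist $\mathbf Y$, $g$, $\mathbb P$, and $(\mathbb P_n)$ satisfying* (A1), (A2), (A3$_S$), *and* (A4) *such that $\varphi=f$ and $\varphi_n$ epi-converges to $\varphi_S$.*

Given $\varphi$ and $S$, the assumptions therefore guarantee epi-convergence to $\varphi$ at $\theta$ if and only if $\varphi_S(\theta)=\varphi(\theta)$.

## 4. Applications.

We indicate what the correction means for two standard uses of the theorem.

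**4.1. Monte Carlo approximation.** When the upper inequality comes from a strong law of large numbers, as in Example 2.1, it is available at each point of $\Theta$. The correction then costs nothing, and one recovers the epigraphical strong law (compare [1, 5]).

**COROLLARY 4.1.** *Assume* (A1), *and suppose that $g^k(\cdot,z)$ is measurable for the completion of $\mathbb P$ whenever $z\in\Theta_0$ and $k\ge1$. Let $\mathbb P_n$ be given by* (2.1), *where the $Y_i$ are pairwise independent with law $\mathbb P$. Then $\varphi_n(\xi,\cdot)$ epi-converges to $\varphi$ for $\mu$-almost every $\xi$.*

**4.2. Approximate minimizers.** For the consistency of minimizers, it is enough that $\varphi$ have the same infimum on $S$ as on $\Theta$.

**COROLLARY 4.2.** *Under the assumptions of Theorem* 3.1, *fix $\xi\notin N$. Suppose that $\varphi_n(\xi,\theta_n)\le\inf_\Theta\varphi_n(\xi,\cdot)+\varepsilon_n$ with $\varepsilon_n\to0$. Then every cluster point $\theta^*$ of $(\theta_n)$ satisfies $\varphi(\theta^*)\le\inf_S\varphi$. In particular, $\theta^*$ minimizes $\varphi$ if $\inf_S\varphi=\inf_\Theta\varphi$.*

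## 5. Proofs.

*Proof of Theorem 3.1.* The graph $\{(u,\varphi(u)):u\in S\}$ is separable, being a subset of the separable metrizable space $\Theta\times[0,+\infty]$. Choose a countable set $D\subseteq S$ such that $\{(u,\varphi(u)):u\in D\}$ is dense in it. Any open set $B\times[0,a)$ that meets the graph also meets this dense subset, so

$$\inf_{D\cap B}\varphi=\inf_{S\cap B}\varphi\qquad\text{for every open }B\subseteq\Theta. \tag{5.1}$$

Let $N$ be the union of the countably many negligible sets $N_1(u)$ and $N_2(z,k)$, where $u\in D$, $z\in\Theta_0$, and $k\ge1$. Fix $\xi\notin N$ and omit it from the notation.

Let $\theta\in\Theta$. Put $B_k=\mathsf B(\theta,k^{-2})$ and pick $z_k\in\Theta_0\cap B_k$. By (1.3), $g^k(y,z_k)\le g(y,x)+2/k$ for all $y\in\mathbf Y$ and $x\in B_k$. Integrating with respect to $\mathbb P_n$ gives

$$\mathbb E_ng^k(\cdot,z_k)-\frac2k\ \le\ \inf_{B_k}\varphi_n\ \le\ \inf_{D\cap B_k}\varphi_n. \tag{5.2}$$

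Let $n\to\infty$. Using (A4) on the left, and (A3$_S$) at each point of $D\cap B_k$ together with (5.1) on the right, we get

$$\mathbb Eg^k(\cdot,z_k)-\frac2k\ \le\ \liminf_n\inf_{B_k}\varphi_n\ \le\ \limsup_n\inf_{B_k}\varphi_n\ \le\ \inf_{S\cap B_k}\varphi. \tag{5.3}$$

Now let $k\to\infty$. By the definitions (A.1), (A.2), and (3.1), the last three terms of (5.3) increase to the last three terms of (3.2).

For the first term, take $y$ such that $g(y,\cdot)$ is nonnegative and l.s.c., and take a real number $a<g(y,\theta)$. Choose $r>0$ such that $g(y,\cdot)>a$ on $\mathsf B(\theta,2r)$. Once $k^{-2}<r$, every $x$ outside this ball satisfies $d(z_k,x)\ge r$, and hence

$$g^k(y,z_k)\ge\min\{a,kr\}. \tag{5.4}$$

Thus $\liminf_kg^k(y,z_k)\ge g(y,\theta)$ for $\mathbb P$-almost every $y$. These functions are almost everywhere nonnegative, so Fatou's lemma gives $\liminf_k\mathbb Eg^k(\cdot,z_k)\ge\varphi(\theta)$. This proves (a).

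Statement (b) follows from (a), since $\varphi_\Theta\le\varphi$ by (3.1). ∎

*Remark 5.1.* No measurability theorem is concealed in the convention on integrals. One may read every integral as an outer integral, that is, as the infimum of the integrals of those measurable majorants whose integral exists. Inequality (5.2) uses only monotonicity and the addition of a constant, so it remains valid. In the last step, apply Fatou's lemma to measurable majorants $h_k\ge g^k(\cdot,z_k)$ with $\mathbb Eh_k\le\mathbb Eg^k(\cdot,z_k)+1/k$.

*Remark 5.2.* The proof also covers the weaker form of (A4) given in [6, Remark 3.4]. That condition asks for integers $m(k)\to\infty$ such that, for each $z\in\Theta_0$ and $k\ge1$, almost surely

$$\liminf_n\ \inf_{x\in\Theta}\{\varphi_n(\xi,x)+k\,d(z,x)\}\ge\mathbb Eg^{m(k)}(\cdot,z).$$

At $z=z_k$, the infimum on the left is at most $\inf_{B_k}\varphi_n+2/k$. Hence (5.3) holds with $g^{m(k)}$ in place of $g^k$. Estimate (5.4) becomes $g^{m(k)}(y,z_k)\ge\min\{a,m(k)r\}$, and the conclusion follows as before.

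*Proof of Theorem 3.2.* Define $f_S$ from $f$ as in (3.1). Since $f$ is l.s.c., $f_S\ge f$, and then (3.1) gives $f_S=f$ on $S$. The function $f_S$ is also l.s.c. Indeed, if $f_S(\theta)>a$, then $\inf_{S\cap\mathsf B(\theta,r)}f>a$ for some $r>0$, and so $f_S>a$ throughout $\mathsf B(\theta,r)$.

Let $\Xi$ be a single point, and take

$$\mathbf Y=\{0,1\},\qquad\mathbb P=\delta_0,\qquad\mathbb P_n=\delta_1,\qquad g(0,\cdot)=f,\qquad g(1,\cdot)=f_S.$$

Then (A1) and (A2) hold, $\varphi=f$, and $\varphi_n=f_S$ for every $n$. Assumption (A3$_S$) holds because $f_S=f$ on $S$. Assumption (A4) holds because $f_S\ge f$ implies $g^k(1,\cdot)\ge g^k(0,\cdot)$. Finally, the constant sequence $(f_S)$ epi-converges to $f_S$, since $f_S$ is l.s.c. ∎

*Proof of Corollary 4.1.* Etemadi's theorem [3] states that the averages of pairwise independent, identically distributed, integrable random variables converge almost surely to their mean. By truncation, the same holds for $[0,+\infty]$-valued variables with infinite mean.

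After removing a negligible set from $\Xi$, we may assume that $g(Y_i,\cdot)\ge0$ for all $i$. Applying the strong law to $g(Y_i,u)$ for each $u\in\Theta$ gives (A3$_\Theta$). Applying it to $g^k(Y_i,z)$ for each $z\in\Theta_0$ and $k\ge1$ gives (A4). The result follows from Theorem 3.1(b). ∎

*Proof of Corollary 4.2.* Every ball around $\theta^*$ contains $\theta_n$ for infinitely many $n$. By (3.2) and (A.1), therefore,

$$\varphi(\theta^*)\le\limsup_n\varphi_n(\xi,\theta_n)\le\limsup_n\inf_\Theta\varphi_n(\xi,\cdot).$$

For each $u\in S$, (A.2) and (3.2) show that the right-hand side is at most $\varphi_S(u)$, and $\varphi_S(u)\le\varphi(u)$ by (3.1). ∎

## Appendix A. The definition of epigraphical convergence.

For functions $f_n:\Theta\to\overline{\mathbb R}$, the lower and upper epi-limits are

$$\text{epi-}\liminf_nf_n(\theta)=\sup_{r>0}\ \liminf_n\ \inf_{\mathsf B(\theta,r)}f_n, \tag{A.1}$$

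$$\text{epi-}\limsup_nf_n(\theta)=\sup_{r>0}\ \limsup_n\ \inf_{\mathsf B(\theta,r)}f_n. \tag{A.2}$$

The sequence *epi-converges to $f$ at $\theta$* if both equal $f(\theta)$, and *on $\Theta$* if this happens at every point. These are the definitions adopted in [6]. The infima increase as $r$ decreases, so each supremum is the limit along any sequence of radii decreasing to $0$.

## References

[1] Z. Artstein and R. J.-B. Wets, *Consistency of minimizers and the SLLN for stochastic programs*, J. Convex Anal., 2 (1995), pp. 1–17.

[2] C. Choirat, C. Hess, and R. Seri, *A functional version of the Birkhoff ergodic theorem for a normal integrand: A variational approach*, Ann. Probab., 31 (2003), pp. 63–92.

[3] N. Etemadi, *An elementary proof of the strong law of large numbers*, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 55 (1981), pp. 119–122.

[4] E. A. Feinberg, P. O. Kasyanov, and J. O. Royset, *Epi-convergence of expectation functions under varying measures and integrands*, J. Convex Anal., 30 (2023), pp. 917–936. Our comments refer to the version arXiv:2208.03805 of August 2022.

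[5] C. Hess, *Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator*, Ann. Statist., 24 (1996), pp. 1298–1315.

[6] C. Hess and R. Seri, *Generic consistency for approximate stochastic programming and statistical problems*, SIAM J. Optim., 29 (2019), pp. 290–317.

[7] L. A. Korf and R. J.-B. Wets, *Random LSC functions: An ergodic theorem*, Math. Oper. Res., 26 (2001), pp. 421–445.

[8] A. Wald, *Note on the consistency of the maximum likelihood estimate*, Ann. Math. Statist., 20 (1949), pp. 595–601.
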